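# How Much Input Does the Echo State Property Need? A Square-Root Law for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A tanh network whose weight matrix has spectral norm below one has the echo state property for every input. A criterion of Manjunath and Jaeger asserts that strong input relaxes this requirement by an amount independent of the network size. We show that the size cannot be left out, and we determine how it enters.

We consider networks with a scalar input, unit input weights and no bias. For every $\varepsilon>0$ and $R\ge3$ we construct one such network, of norm at most $1+\varepsilon$, which lacks the echo state property for *every* input with $1\le|u_t|\le R$. We also prove a sufficient condition which nearly matches the construction. For i.i.d. input uniform on $[R/2,R]$, with $\varepsilon$ small and $R$ large in terms of $\varepsilon$, the smallest network of norm at most $1+\varepsilon$ without the property has $R^{\Theta(1/\sqrt\varepsilon)}$ neurons. For any fixed non-constant i.i.d. input with $1\le|u_t|\le R$, the largest norm that is safe for all networks of $N$ neurons is $1+(\ln N)^{-2+o(1)}$.

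**Keywords.** Echo state property, Reservoir computing, Recurrent neural networks, Nonautonomous dynamical systems, Lower bounds.

## 1 Introduction

This article asks how far an input signal can stabilize a recurrent neural network. Stability here means the *echo state property* (ESP) of reservoir computing (Jaeger, 2001), in the input-specific form of Manjunath and Jaeger (2013): the driven network has exactly one solution defined for all times.

The classical sufficient conditions involve only the weight matrix $W$. The simplest is $\|W\|<1$ (Jaeger, 2001; refinements in Buehner & Young, 2006; Yildiz et al., 2012). Strong input saturates the neurons, so it should permit larger weights. Manjunath and Jaeger stated a criterion to this effect, in terms of the input amplitude and $\|W\|$ alone, and expected that it could be tightened.

Later work has gone in two directions. For a fixed network, suitable inputs of large amplitude do enforce the ESP (Ceni et al., 2020). For large networks or random inputs, other stability notions have been studied. These include negative Lyapunov exponents in mean-field theory (Wainrib & Galtier, 2016, following Molgedey et al., 1992), empirical synchronization indices (Gallicchio, 2018), and stochastic echo states (Ortega & Rossmannek, 2024, 2025). None of this tells us how much input guarantees the ESP itself for all networks of a given size and norm.

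Our *results* answer this question for bounded scalar input. Call a network *plain* if it has a scalar input, all input weights equal to one, and no bias.

- For all $\varepsilon>0$ and $R\ge3$, some plain network with $\|W\|\le1+\varepsilon$ lacks the ESP for every input with $1\le|u_t|\le R$ (Theorem 4.1). Within this range, no knowledge about the input allows the bound $1$ on $\|W\|$ to be raised uniformly in the size.
- An input that cannot be predicted accurately from its past raises the bound by a constant times $1/\ln^2N$ (Theorem 3.1).
- For i.i.d. inputs in the above range, the two bounds on $\|W\|-1$ agree up to a power of $\ln\ln N$. For uniform input of large amplitude, the two bounds on $\ln N$ agree up to an absolute constant factor (Corollary 4.1).

These are worst-case statements. Our networks are specially designed, and we do not claim that randomly drawn reservoirs behave like them.

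The *methods* borrow from several fields. The sufficient condition quantifies the observation that monotone activations must lose norm in order to act nonlinearly (Anil et al., 2019). The construction produces a solution which anticipates the input and cancels it. Cancellation of predictable input appears in (Mayer, 2015), whereas our input may be white. To make the cancellation cheap we adapt the Zeno scheme of interaction-free measurement (Kwiat et al., 1995), and use it to perform a reflection of the kind used by Grover (1996). The solution is then obtained from a covering argument (cf. Zgliczyński & Gidea, 2004).

Section 2 fixes the setting and examines the existing criteria. Section 3 proves the sufficient condition. Section 4 gives the construction and compares the bounds. Two technical proofs are in Appendix A.

## 2 The echo state property under strong input

We study the network
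$$x_{t+1}=\tanh(W^{in}u_t+Wx_t),\qquad x_t\in X=[-1,1]^N, \tag{1}$$
where tanh acts coordinatewise. It is plain if $W^{in}=(1,\dots,1)^{\mathsf T}$. Vectors carry the Euclidean norm and matrices the induced norm. The letter $C$ denotes absolute constants, not always the same.

**Definition 2.1** (Manjunath & Jaeger, 2013). An *entire solution* for the input $\{u_t\}_{t\in\mathbb Z}$ is a sequence $\{x_t\}_{t\in\mathbb Z}\subset X$ satisfying (1). The network has the *ESP w.r.t.* $\{u_t\}$ if there is exactly one entire solution.

By compactness, at least one entire solution always exists.

### 2.1 Some remarks on existing criteria

For a plain network, Theorem 4.1(ii) of Manjunath and Jaeger (2013, preprint numbering) asserts the ESP whenever
$$\limsup_{j\to\infty}\frac1j\sum_{t=-j}^{-1}\big(|u_t|-1-\ln2\big)\,I\{|u_t|\ge2\}>\tfrac12\ln\|W\|. \tag{2}$$
This is not correct as stated. Take $N=1$, $W=10$ and $u_t\equiv4$. Then (2) holds, but $x\mapsto\tanh(4+10x)$ maps each of $[-1,-\frac12]$ and $[\frac12,1]$ into itself, so it has two fixed points. The proof of (2) treats $Wx$ as a vector in $[-1,1]^N$, although its coordinates can be as large as $\sqrt N\|W\|$. Repairing that step gives a valid condition, which asks for an amplitude of order $\sqrt N\|W\|$.

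This example uses a constant input and a large weight. One might hope that a size-independent criterion survives for fluctuating input. The usual argument of contraction on average (e.g., Diaconis & Freedman, 1999) appears to support this hope.

**Proposition 2.1.** *Drive a plain network by i.i.d. input uniform on $[R/2,R]$. Trajectories from any two fixed initial states satisfy*
$$\mathbb E\|x_t-x_t'\|^2\le\big(8\|W\|^2/(3R)\big)^t\,\|x_0-x_0'\|^2 .$$

**Proof.** Coordinate $i$ of $x_{t+1}-x'_{t+1}$ is coordinate $i$ of $W(x_t-x_t')$ multiplied by $\int_0^1\operatorname{sech}^2(u_t+Y+sY')\,ds$, where $(Y,Y')$ is independent of $u_t$. By Jensen's inequality, the conditional mean square of this factor is at most $\frac2R\int_{\mathbb R}\operatorname{sech}^4=\frac8{3R}$. ■

The same estimate applies to tangent vectors. Thus for $\|W\|\le2$ and $R\ge11$ the Lyapunov exponents are negative, and any two fixed initial states synchronize exponentially fast.

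The networks of Section 4 have these properties and still lack the ESP. That pairwise synchronization need not imply uniqueness is known for general systems (Crauel & Scheutzow, 2018; Ceni et al., 2020, Remark 3.2). We find the network size at which it first happens in (1).

## 3 A sufficient condition for the ESP under unpredictable input

For $\rho>0$, let $s(\rho)<1$ be the supremum of the slopes of those chords of tanh which have an endpoint $h$ with $|h|\ge\rho$. Put
$$B(\rho)=\max\Big\{1,\ \frac{s(\rho)^2}{1-s(\rho)^2}\Big\}.$$

We have $s(2)\le\frac23$, so that $B(2)=1$. To see this, let $h\ge2$ and let $h'$ be the other endpoint. The slope is at most $\operatorname{sech}^21<\frac12$ if $h'\ge1$. It is at most $\frac{1-h'/2}{2-h'}=\frac12$ if $0\le h'\le1$, and at most $\frac{1+\min(1,|h'|)}{2+|h'|}\le\frac23$ if $h'\le0$.

**Theorem 3.1.** *Let $\{u_t\}$ be a random input to (1), and let $\mathcal F_t=\sigma(u_s:s<t)$. Suppose there are $\rho>0$ and $0<\theta<1$ such that*
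$$\mathbb P\big(|(W^{in}u_t)_i+Y|<\rho\ \big|\ \mathcal F_t\big)\le\theta \tag{3}$$
*for all $t$, all $i$ and all $\mathcal F_t$-measurable $Y$. Let $T=\lceil\ln(8N)/\ln(1/\theta)\rceil$. If*
$$\|W\|\le1+\frac1{25\,B(\rho)\,T^2},$$
*then the network has the ESP almost surely.*

**Proof.** Write $B=B(\rho)$, $w=1+1/(25BT^2)$ and $V=W/w$. Start a reference trajectory $x_t$ from $0$ at time $t_0$. Let $M_t$ be the largest distance at time $t$ between it and any trajectory started in $X$ at time $t_0$.

Fix $t\ge t_0$. For $0\le j<T$, let $E_j$ project onto the coordinates in which $W^{in}u_{t+j}+Wx_{t+j}$ has modulus below $\rho$. Set
$$\Pi=E_{T-1}V\cdots E_0V.$$
By (3), given $\mathcal F_{t+j}$, the factor $E_j$ retains each row of the product to its right with probability at most $\theta$. So the squared Frobenius norm of $\Pi$ has conditional mean at most $N\theta^T\le\frac18$ given $\mathcal F_t$. Hence
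$$\mathbb P\big(\|\Pi\|\le\tfrac12\ \big|\ \mathcal F_t\big)\ge\tfrac12. \tag{4}$$

Assume $\|\Pi\|\le\frac12$, and let $x'$ be any trajectory with $x_t'\ne x_t$. Put
$$d_j=\frac{x'_{t+j}-x_{t+j}}{w^j\|x_t'-x_t\|}.$$
Then $d_{j+1}=S_jVd_j$, where $S_j$ is a diagonal matrix of chord slopes. By the definition of $B$, we have $(S_j-E_j)^2\le B(I-S_j^2)$ entrywise. Therefore
$$\|(S_j-E_j)Vd_j\|^2\le B\big(\|d_j\|^2-\|d_{j+1}\|^2\big).$$
Let $l=1-\|d_T\|^2$. Telescoping and the Cauchy–Schwarz inequality give $\|d_T-\Pi d_0\|\le\sqrt{BTl}$, and so
$$\sqrt{1-l}\le\tfrac12+\sqrt{BTl}.$$
Since $\sqrt{5/6}>\frac12+\sqrt{1/6}$, this forces $l\ge1/(6BT)$.

The last bound holds for all trajectories $x'$ at once, and $M_{t+T}\le w^TM_t$ holds always. By (4),
$$\mathbb EM_{t+T}^2\le w^{2T}\Big(1-\frac1{12BT}\Big)\mathbb EM_t^2\le e^{-1/(300BT)}\,\mathbb EM_t^2 .$$
Any two entire solutions differ at time $t$ by at most $2M_t$. Taking $t_0=t-kT$ and letting $k\to\infty$, we find that almost surely all entire solutions agree at all times. ■

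## 4 Networks that lack the ESP for all inputs in a range

A neuron passes on a small difference between two solutions efficiently only when its recurrent drive nearly cancels $u_t$. We shall provide neurons tuned to every possible input value, and find a solution whose activity is always concentrated on correctly tuned neurons. Such a solution must carry a record of the coming inputs.

Renewing this record is costly, and norm $1+\varepsilon$ pays for a renewal only about once in $1/\varepsilon$ steps, up to logarithms. One neuron for each possible record would require about $R^{1/\varepsilon}$ neurons or more. We therefore expose only about $1/\sqrt\varepsilon$ symbols at a time, and keep the others compressed in two stacks.

### 4.1 Circuits

**Definition 4.1.** A *unit of scale* $\lambda\in(0,\infty]$ applies the map $v\mapsto\lambda\tanh(v/\lambda)$. For $\lambda=\infty$ this means the identity, and the unit is called *linear*. A *circuit of depth* $d$ is a composition
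$$M_d\circ U_d\circ M_{d-1}\circ\cdots\circ U_1\circ M_0$$
of linear maps $M_j$ and layers $U_j$ of units. Its *gain* is $\prod_j\max(1,\|M_j\|)$.

Gain is submultiplicative under composition, and it is unchanged when copies of a circuit run in parallel.

Inside a driven network, tanh will be replaced by
$$\tau_b(v)=\frac{\tanh(b+v)-\tanh(b-v)}2=\frac{\sinh2v}{\cosh2b+\cosh2v}.$$
For every offset $b$,
$$\tau_b(0)=0,\qquad|\tau_b'|\le1,\qquad|\tau_b''|\le1,\qquad|\tau_b(v)-\tanh v|\le b^2|v|. \tag{5}$$

**Lemma 4.1.** *Let $0<\varepsilon,\eta\le1\le R$. Consider a circuit from a space to itself, of depth $P\ge2$ and gain at most $\Gamma$. Suppose it has at most $S$ units, each with a scale in $[1/S,S]$ and a label $\beta\in[-2R,2R]$. Then there is a plain network with*
$$\|W\|\le\Gamma^{1/P}+\varepsilon/2,\qquad N\le\big(2S\Gamma R/(\varepsilon\eta)\big)^C,$$
*and there are scales $\lambda'\in[\lambda,(1+\eta)\lambda]$, depending only on $\lambda$ and the layer, such that the following holds.*

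*Given an input, define the* driven circuit *$\Phi_k$, $k\in\mathbb Z$, by letting each unit of layer $j$ apply*
$$v\mapsto\lambda'\tau_b(v/\lambda'),\qquad b=u_t-\beta\tanh u_{t-1},\quad t=kP+j. \tag{6}$$
*If there are nonzero vectors with $v^{k+1}=\Phi_k(v^k)$ for all $k\in\mathbb Z$, then the network lacks the ESP w.r.t. this input.*

The proof represents each unit by a population of neurons. It is given in Appendix A.

### 4.2 A stack of small gain

Let $\mathbb F=\mathbb F_2$. For an element $s$ of a finite set, $[s]$ denotes the corresponding standard basis vector of the real vector space indexed by that set.

Let $A=\mathbb F^r\times\mathbb F^r\times\mathbb F$ and $Q(p,q,c)=p\cdot q+c$. The level sets $A_0$ and $A_1$ of $Q$ have $4^r$ elements each. Summing over $c$, then $q$, then $p$ shows that
$$\frac1{|A|}\sum_{\alpha\in A}(-1)^{Q(\alpha)+\alpha^*\cdot\alpha}\in\{0,\pm2^{-r}\}\quad\text{for all }\alpha^*\in A, \tag{7}$$
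and that the value at $\alpha^*=0$ is $0$.

**Lemma 4.2.** *There is an affine map $\gamma$ from $A$ to the $\ell\times\ell$ matrices over $\mathbb F$, with $\gamma(\alpha)$ invertible on $A_1$ and of rank at most $\ell-n$ on $A_0$, in each of these cases:*

*(i) $\ell=(r+1)n$;*

*(ii) $\ell=2n$, and $2^r$ divides $n$.*

**Proof.** (i) Take the direct sum of $n$ copies of $\begin{pmatrix}I_r&p\\q^{\mathsf T}&c\end{pmatrix}$, whose determinant is $Q$.

(ii) We use the spin representation (Chevalley, 1954). On the $2^r$-dimensional space $\mathbb F[t_1,\dots,t_r]/(t_1^2,\dots,t_r^2)$, consider the operator $\sum p_it_i+\sum q_i\partial_i+c$. Each of the two sums has square zero, and $t_i\partial_j+\partial_jt_i=\delta_{ij}$. So the operator has square $Q\cdot I$. It is invertible if $Q=1$ and has at most half rank if $Q=0$. Take $2n/2^r$ copies. ■

Fix such a $\gamma$. For $\alpha\in A_0$, factor $\gamma(\alpha)=\iota_\alpha h_\alpha$, where $h_\alpha:\mathbb F^\ell\to\mathbb F^{\ell-n}$ is linear and $\iota_\alpha$ is linear and injective. The *compressed form* of $s\in\mathbb F^\ell$ is the unit vector
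$$\langle s\rangle=2^{-r}\sum_{\alpha\in A_0}[\alpha,h_\alpha s].$$

The next lemma converts between $[s]$ and $\langle s\rangle$ at a gain of $1+O(L^{-2})$ per layer. This is the source of the square root in our bounds.

**Lemma 4.3.** *Let $L\ge10$ and $\Lambda:=2^{r/2}\ge26L$. There are circuits* push *and* pop *of depth $L$ and gain at most $e^{5/L}$ such that, for all $s\in\mathbb F^\ell$ and $a\in\mathbb R$,*
$$\mathrm{push}(a[s])=g(a)\langle s\rangle,\qquad\mathrm{pop}(a\langle s\rangle)=g(a)[s].$$
*Here $g$ is a function with $|g(a)-a|\le4/\Lambda$ for $|a|\le4$. Each layer has $2^{2r+\ell+2}$ units, which are linear or of scale $2^{-(\ell+r+1)/2}$.*

**Proof.** *A scalar gate.* Start from $(v,0)\in\mathbb R^2$ and repeat the following step $L$ times: rotate by $\pi/L$, then apply tanh to the second coordinate. Let $Z(v)$ be the final first coordinate, and put $\kappa=\cos^L(\pi/L)\ge1-5/L$. The function $Z$ is odd, and
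$$|Z(v)+v|\le L|v|^3/3,\qquad|Z(v)-\kappa v|\le\pi. \tag{8}$$
For the first bound, note that the norm never exceeds $|v|$. So each step differs from the pure rotation by at most $|v|^3/3$, and the rotations compose to $-I$. For the second, each step multiplies the first coordinate by $\cos(\pi/L)$ and adds a term of modulus at most $\sin(\pi/L)$.

Thus $Z$ reverses small arguments and nearly preserves large ones.

*A change of basis.* Define isometries into $\mathbb R^{A\times\mathbb F^\ell}$ by
$$J_0[\alpha,z]=[\alpha,\iota_\alpha z]\quad(\alpha\in A_0),\qquad J_1[s]=2^{-r}\sum_{\alpha\in A_1}[\alpha,\gamma(\alpha)s].$$
Their ranges are orthogonal. The vectors $v_\pm=J_0\langle s\rangle\pm J_1[s]$ are
$$v_+=2^{-r}\sum_{\alpha\in A}[\alpha,\gamma(\alpha)s],\qquad v_-=2^{-r}\sum_{\alpha\in A}(-1)^{Q(\alpha)}[\alpha,\gamma(\alpha)s].$$

Let $H=H^{-1}$ be the orthogonal Walsh–Hadamard transform on $A\times\mathbb F^\ell$, with frequencies $(\alpha^*,\zeta)$. Put $o=2^{(1-\ell)/2}$. For fixed $\zeta$, the function $\alpha\mapsto\zeta\cdot\gamma(\alpha)s$ is affine. Hence $(Hv_+)(\alpha^*,\zeta)$ is $\pm o$ when $\alpha^*$ is the linear part of this function, and is zero otherwise. By (7), $Hv_-$ has entries in $\{0,\pm o/\Lambda^2\}$ and vanishes on the support of $Hv_+$.

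Now apply $H$, then $v\mapsto\lambda Z(v/\lambda)$ in every coordinate with $\lambda=o/(2\Lambda)$, then $H$ again. Since the supports are disjoint and $Z$ is odd, this maps
$$\tfrac a2(v_+\mp v_-)\quad\text{to}\quad\tfrac12\big(\Lambda^{-1}Z(a\Lambda)\,v_+\mp\Lambda Z(a/\Lambda)\,v_-\big).$$

For push, precede this by $J_1$ and follow it by $\frac2{1+\kappa}J_0^{\mathsf T}$. For pop, precede it by $J_0$ and follow it by $\frac2{1+\kappa}J_1^{\mathsf T}$. Both act as claimed, with
$$g(a)=\frac{\Lambda^{-1}Z(a\Lambda)-\Lambda Z(a/\Lambda)}{1+\kappa}.$$
For $|a|\le4$, (8) gives $|g(a)-a|\le\pi/\Lambda+64L/(3\Lambda^2)\le4/\Lambda$. The gain is at most $2/(1+\kappa)\le e^{5/L}$. ■

Call the elements of $\mathbb F^n$ *words*. The *stack* holding the words $y_1,\dots,y_k$ is the unit vector
$$\Psi(y_1,\dots,y_k)=2^{-rk}\sum_{\alpha_1,\dots,\alpha_k\in A_0}[\alpha_1,\dots,\alpha_k,z_k],\qquad z_0=0,\quad z_j=h_{\alpha_j}(z_{j-1},y_j). \tag{9}$$
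The empty stack is $[0]$. The vector (9) arises from $\Psi(y_1,\dots,y_{k-1})\otimes[y_k]$ by replacing $[z_{k-1},y_k]$ with its compressed form, separately for each $(\alpha_1,\dots,\alpha_{k-1})$.

### 4.3 Renewing the record

We run $D=mn+1$ channels in parallel, with amplitudes $a=(a_0,\dots,a_{D-1})$. The signs of the amplitudes specify the next $m$ words. Precisely, the *sign vector* of a list $\mathbf y$ of $m$ words is given by $\sigma_0=1$ and $\sigma_i=(-1)^{i\text{th bit of }\mathbf y}$.

**Lemma 4.4.** *There are an absolute constant $\Delta_0>0$ and an even function $F$, increasing on $[1,2]$ from $F(1)=-3$ to $F(2)=3$, with the following property. For $0<\delta<\frac12$ there is a circuit of depth $4$ and gain at most $G=(D\ln(2/\delta))^C$, called the* relay, *such that:*

*(i) Let $\mathbf y,\mathbf y'$ be lists of $m$ words, let $\sigma$ be the sign vector of $\mathbf y'$, and let $\sigma_ia_i\in[1,2]$ for all $i$. Every vector within $\Delta_0$ of $\Psi(\mathbf y)\otimes a$ is mapped to within $\delta$ of $\Psi(\mathbf y')\otimes a'$, for some $a'$ with $|a_i'-F(a_i)|\le\frac14$ for all $i$.*

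*(ii) If the units are replaced as in (6), with one arbitrary offset $b$ per layer, then every vector $v$ is mapped to a vector of norm at most $G\|v\|^2$.*

*The relay has at most $D\,2^{C(\ell+mr)}$ units, and its finite scales lie in $[2^{-C(\ell+mr)},1]$.*

The proof is in Appendix A. Part (i) discards the old record, writes the new one, and expands the amplitudes. Part (ii) will suppress activity that has leaked into wrongly tuned neurons.

### 4.4 The construction and its optimality

**Theorem 4.1.** *Let $0<\varepsilon\le1$ and $R\ge3$. There is a plain network with $\|W\|\le1+\varepsilon$ which lacks the ESP w.r.t. every input satisfying $1\le|u_t|\le R$ for all $t$. It can be chosen so that*

*(i) $\ln N\le C\varepsilon^{-1/2}M(M+\ln R)$, where $M=\ln(3\varepsilon^{-1}\ln R)$;*

*(ii) or, if $R\ge R_0(\varepsilon)$, so that $N\le R^{C/\sqrt\varepsilon}$.*

**Proof.** *Step 1: parameters.* With a large absolute constant $C_1$, put
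$$L=\lceil10/\sqrt\varepsilon\rceil,\qquad\mu=\lceil C_1\ln(L\ln R)\rceil,\qquad m=L\mu,\qquad r=\lceil2\log_2(26m)\rceil,$$
$$\Gamma=e^{11\mu},\qquad\Delta=e^{-12\mu},\qquad\delta=e^{-24\mu},\qquad\eta=e^{-36\mu}.$$
The labels will come from $\mathcal B=\eta\mathbb Z\cap[-2R,2R]$. Let $\nu=\lceil\log_2|\mathcal B|\rceil$, so that $\nu\le C(\mu+\ln R)$.

For (i), take $n=(2L+4)\nu$ and use Lemma 4.2(i). For (ii), round this $n$ up to a multiple of $2^r$ and use Lemma 4.2(ii). For fixed $\varepsilon$ we have $2^r=O((\ln\ln R)^2)$ and $\nu\ge\ln R$. So the rounding at most doubles $n$ once $R\ge R_0(\varepsilon)$.

The numbers $G$, $2m+2$ and $12L\sqrt D$ are at most $(L\mu\ln R)^C$, with $C$ independent of $C_1$. We can therefore fix $C_1$ so that
$$\max\{G,\ 2m+2,\ 12L\sqrt D\}\le e^\mu,\qquad\Delta\le\min\{\Delta_0,\tfrac15\}. \tag{10}$$

*Step 2: the circuit.* For words $y_0,\dots,y_m$ and $0\le j\le m$, put
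$$T_j=\Psi(y_0,\dots,y_{j-1})\otimes[y_j]\otimes\Psi(y_m,\dots,y_{j+1}).$$

A *pop stage* applies pop to the last pair of indices $(\alpha,z)$ of the right stack, which exposes $y_{j+1}$. The following *push stage* applies push to $y_j$ together with the index $z$ of the left stack. Each stage has one copy of its gate for every value of the remaining indices, including the channel.

The remaining indices always include $m-1$ elements of $A_0$, so we multiply all scales in these gates by $2^{-r(m-1)}$. By (9) and Lemma 4.3, the two stages map $T_j\otimes a$ exactly to $T_{j+1}\otimes g(g(a))$, where $g$ acts coordinatewise.

The full circuit acts on the tensor product of the spaces of a stack of $m$ words, one exposed word, and the channels. It consists of:

1. a *relay stage*, with one copy of the relay for each value of the exposed word;
2. the isometry which makes the new stack the right stack and adjoins an empty left stack;
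3. $m$ pairs of pop and push stages;
4. the contraction which keeps only the component in which the right stack is $[0]$.

Its depth is $P=2mL+4$, and its gain is at most $e^\mu e^{10m/L}=\Gamma$. Hence
$$\Gamma^{1/P}\le e^{11/(2L^2)}\le1+\varepsilon/2. \tag{11}$$

*Step 3: labels.* Every copy of a gate or relay is indexed by one exposed word which it leaves unchanged. Call this word its *tag*.

Read the first $(2L+4)\nu$ bits of a word as $2L+4$ elements of $\mathcal B$, through a fixed surjection $\mathbb F^\nu\to\mathcal B$. Assign these fields to the $L$ layers of push, the $L$ layers of pop and the four layers of the relay. Label each unit by the field of its tag that belongs to its layer.

Give the linear units the finite scale $4\sqrt D\,\Gamma/\eta$, and apply Lemma 4.1. By (11), the resulting network has $\|W\|\le1+\varepsilon$. It does not depend on the input.

All of $S,\Gamma,R,1/\eta,1/\varepsilon$ are at most $2^{C(\ell+mr)}$, so $\ln N\le C(\ell+mr)$. Also $r\le C\mu$ and $\mu\le CM$. In case (i) we get $\ell+mr\le CL\mu(\mu+\ln R)$. In case (ii) we get $\ell+mr\le CL(\ln R+\mu^2)$, which is at most $CL\ln R$ for $R\ge R_0(\varepsilon)$. These are the stated size bounds.

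Now fix an input with $1\le|u_t|\le R$. Since $|u_t/\tanh u_{t-1}|\le2R$, there are $\beta_t\in\mathcal B$ with
$$|u_t-\beta_t\tanh u_{t-1}|\le\eta.$$
We choose words $y_j$, $j\in\mathbb Z$, of which $y_{km},\dots,y_{km+m}$ are to be used by $\Phi_k$. Each $y_j$ is thus the intended tag of one push stage, one pop stage and, if $m$ divides $j$, one relay stage. Let its fields be the values $\beta_t$ at the times when these layers act. Units with the intended tag then have $|b|\le\eta$.

*Step 4: one driven period.* Feed a stage a vector of norm at most $4\sqrt D$ supported on the intended tag. In the stage as defined in Step 2, all arguments $v$ of units then satisfy $|v|\le4\sqrt D\,\Gamma$.

A driven unit differs from its counterpart in Step 2 in three ways: a scale $\infty$ is made finite, $\lambda$ becomes $\lambda'$, and tanh becomes $\tau_b$. On these arguments, each change alters the output by at most $\eta|v|$. Replacing the layers one at a time, we find that the output of the stage changes by at most
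$$L\cdot3\eta\cdot4\sqrt D\,\Gamma\le\delta. \tag{12}$$
Moreover, by (5), the gain of a stage bounds its Lipschitz constant for all offsets.

Let $\Theta_k=\Psi(y_{km-m},\dots,y_{km-1})\otimes[y_{km}]$, and let $\sigma^k$ be the sign vector of $(y_{km+m},\dots,y_{km+1})$. Consider
$$v=\Theta_k\otimes a+\xi,\qquad\sigma_i^ka_i\in[1,2],\qquad\xi\perp\Theta_k\otimes\mathbb R^D,\qquad\|\xi\|\le\Delta. \tag{13}$$

Apply Lemma 4.4(i) and (12) to the relay with the intended tag, and Lemma 4.4(ii) to all the others. The result is within $2\delta+e^\mu\Delta^2$ of $T_0\otimes a'$. Here $T_0$ is formed from $y_{km},\dots,y_{km+m}$, and $|a_i'-F(a_i)|\le\frac14$.

Starting from $T_0\otimes a'$, the $2m$ gate stages of Step 2 change each amplitude by at most $8m/\Lambda<\frac12$ in total. So the amplitudes stay in $[-4,4]$, and (12) applies to every stage. These stages have total gain at most $e^{10\mu}$. Thus, for some $a''$ with $|a_i''-F(a_i)|\le\frac34$,
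$$\|\Phi_k(v)-\Theta_{k+1}\otimes a''\|\le e^{10\mu}\big((2m+2)\delta+e^\mu\Delta^2\big)\le2e^{-13\mu}\le\Delta .$$

By orthogonal projection onto $\Theta_{k+1}\otimes\mathbb R^D$, write $\Phi_k(v)=\Theta_{k+1}\otimes\hat a^k+\hat\xi^k$. Then $\hat a^k$ and $\hat\xi^k$ are continuous functions of $(a,\xi)$, and
$$|\hat a_i^k-F(a_i)|<1,\qquad\|\hat\xi^k\|\le\Delta. \tag{14}$$

*Step 5: an entire solution.* The sequences $(a^k,\xi^k)_{k\in\mathbb Z}$ satisfying the constraints in (13) form a convex set which is compact in the product topology. Define a continuous map of this set into itself by the simultaneous replacements
$$\xi^{k+1}\leftarrow\hat\xi^k(a^k,\xi^k),\qquad|a_i^k|\leftarrow\operatorname{clip}\big(|a_i^k|-\hat a_i^k(a^k,\xi^k)+a_i^{k+1}\big).$$
Here clip denotes the nearest point of $[1,2]$, and the signs $\sigma^k_i$ are kept. By the Schauder–Tychonoff theorem, the map has a fixed point.

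If $|a_i^k|=1$, then $\hat a_i^k<-2\le a_i^{k+1}$ by (14), so the replacement increases $|a_i^k|$. If $|a_i^k|=2$, then $\hat a_i^k>2\ge a_i^{k+1}$, so the replacement decreases it. At the fixed point, therefore, $1<|a_i^k|<2$, and hence $\hat a_i^k=a_i^{k+1}$.

The nonzero vectors $v^k=\Theta_k\otimes a^k+\xi^k$ thus satisfy $v^{k+1}=\Phi_k(v^k)$ for all $k$. By Lemma 4.1, the ESP fails. ■

The assumption $|u_t|\ge1$ serves only to manufacture a bias from $\tanh u_{t-1}$. If neurons may have biases, give those of a unit with label $\beta$ the bias $-\beta$. The same proof then covers all inputs with $|u_t|\le R$.

**Corollary 4.1.**

*(i) Let the input be i.i.d. and uniform on $[R/2,R]$. Let $N(\varepsilon,R)$ be the least size of a plain network with $\|W\|\le1+\varepsilon$ which does not have the ESP almost surely. For $0<\varepsilon\le1/25$ and $R\ge R_0(\varepsilon)$,*
$$R^{1/(20\sqrt\varepsilon)}\le N(\varepsilon,R)\le R^{C/\sqrt\varepsilon}.$$

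*(ii) Fix a non-constant i.i.d. input with $1\le|u_t|\le R$. Let $w(N)$ be the supremum of the $w$ for which all plain networks with at most $N$ neurons and $\|W\|\le w$ have the ESP almost surely. There are $c',c''>0$, depending only on the input law, such that for large $N$*
$$\frac{c'}{\ln^2N}\le w(N)-1\le\frac{c''(\ln\ln N)^4}{\ln^2N}.$$

**Proof.** (i) The upper bound is Theorem 4.1(ii). We may assume $R\ge64^2$. Condition (3) holds with $\rho=2$ and $\theta=8/R$. Put $T_*=\lfloor1/(5\sqrt\varepsilon)\rfloor\ge1/(10\sqrt\varepsilon)$. By Theorem 3.1, the ESP holds almost surely whenever $8N\le(R/8)^{T_*}$. Hence $N(\varepsilon,R)\ge(R/64)^{T_*}\ge R^{T_*/2}$.

(ii) A non-constant law satisfies (3) for some $\rho>0$ and $\theta<1$, so Theorem 3.1 gives the lower bound. For fixed $R$ and small $\varepsilon$, the network of Theorem 4.1(i) has $\exp\big(O(\varepsilon^{-1/2}\ln^2(1/\varepsilon))\big)$ neurons. This is at most $N$ if $\varepsilon=c''(\ln\ln N)^4/\ln^2N$ with $c''$ large. ■

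## 5 Conclusion

For scalar inputs with $1\le|u_t|\le R$, the bound $1$ on the weight norm cannot be raised by any criterion that sees only the input, the input weights and $\|W\|$. When the size is also known and the input is i.i.d. and non-constant, the bound can be raised by $(\ln N)^{-2+o(1)}$ and by no more. Under strong uniform input, the networks responsible for this limit have negative Lyapunov exponents and synchronize every fixed pair of initial states, so these two tests do not certify the ESP. We have not determined the constant in the exponent of Corollary 4.1(i), nor the correct power of $\ln\ln N$ in part (ii).

## A Appendix: Proofs of two intermediate results

**Proof of Lemma 4.1.** Close the circuit into a cycle. The map from layer $j$ to the next layer is $V_j=M_j$ for $j<P$, and $V_P=M_0M_P$. Put $g_j=\max(1,\|V_j\|)$ and $\bar g=(\prod_jg_j)^{1/P}\le\Gamma^{1/P}$. Define
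$$c_1=S\Gamma/\eta,\qquad c_{j+1}=c_j\bar g/g_j.$$
Then $c_{P+1}=c_1$ and $S/\eta\le c_j\le S\Gamma^2/\eta$.

Represent a unit $i$ of scale $\lambda$ in layer $j$ by $k_i=\lceil(c_j\lambda)^2\rceil$ "plus" neurons and $k_i$ "minus" neurons. Put $\lambda'=\sqrt{k_i}/c_j$. Since $c_j\lambda\ge1/\eta$, we have $\lambda\le\lambda'\le(1+\eta)\lambda$. Let $\mathbf e_i$ be the unit vector with entries $\pm(2k_i)^{-1/2}$ on these neurons, and set
$$W_1=\sum_{j=1}^P\frac{c_{j+1}}{c_j}\sum_{i',i}(V_j)_{i'i}\,\mathbf e_{i'}\mathbf e_i^{\mathsf T}.$$
The $\mathbf e_i$ are orthonormal and $W_1$ is block cyclic, so $\|W_1\|\le\bar g$.

Let $N_1=2\sum_ik_i$. Add a pool of $N_0=\lceil(4R/\varepsilon)^2\rceil N_1$ neurons which receive no recurrent input. Connect each of them to each neuron of a unit labeled $\beta$ with weight $-\beta/N_0$. These connections form a matrix $W_0$ of norm at most $2R\sqrt{N_1/N_0}\le\varepsilon/2$. The network with $W=W_0+W_1$ obeys the stated bounds.

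In any entire solution, the pool neurons have state $\tanh u_{t-1}$ at time $t$. Define the *signal* of a unit $i$ in layer $j$ to be $\mathbf e_i^{\mathsf T}x_t/(\sqrt2c_j)$. Let $v$ be the argument that a unit receives when the maps $V_j$ are applied to the signals. Its plus and minus neurons then have preactivations $b\pm v/\lambda'$, with $b=u_t-\beta\tanh u_{t-1}$. So its next signal is $\lambda'\tau_b(v/\lambda')$.

The next state depends on the present state only through the signals and the pool. Hence every bi-infinite solution of this signal recursion yields an entire solution of the network with those signals.

One such solution has all signals zero. For another, give layer $j$ at time $kP+j+1$ the values it outputs in the evaluation of $\Phi_k(v^k)$, and give the other layers the value zero at that time. This solution is different because $v^k\ne0$. ■

**Proof of Lemma 4.4.** A stack of $m$ words lies in $\mathbb R^\Omega$, where $\Omega=A_0^m\times\mathbb F^{\ell-n}$. Write the input as $v=(v_0,\dots,v_{D-1})$ with $v_i\in\mathbb R^\Omega$. We first use only tanh units and linear units, and choose the scales afterwards. Let $K=C\ln(D/\delta)$ with $C$ large.

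*Layer 1: erasing.* Regard $z\in\mathbb F^{\ell-n}$ as a 0–1 vector over $\mathbb F_3$. Define $\psi$ on $\mathbb F_3$ by $\psi(0)=-2$ and $\psi(\pm1)=1$. On $\Omega'=A_0^m\times\mathbb F_3\times\mathbb F_3^{\ell-n}$, set
$$(\mathcal Ev_i)(\boldsymbol\alpha,q_0,q)=2^{rm}\sum_zv_i(\boldsymbol\alpha,z)\,\psi(q_0+q\cdot z).$$
For uniform $(q_0,q)$, the variables $q_0+q\cdot z$ are uniform and pairwise independent. So $\mathcal Ev_i$ has mean zero and mean square $2\|v_i\|^2$ on $\Omega'$.

Layer 1 applies tanh to $\mathcal Ev_i$. Let $e_i$ be the mean of the result. If $v_i=a_i\Psi(\mathbf y)$, then whatever $\mathbf y$ is, $e_i$ equals $e(a_i)$, where
$$e(a)=\tfrac13(2\tanh a-\tanh2a).$$
This function is odd and strictly increasing. Under the hypothesis of (i), $|e_i-e(a_i)|\le\sqrt2\Delta_0$.

Next define
$$f(x)=k_1-k_2\big(\tanh(1+x)+\tanh(1-x)\big).$$
The bracket is even and strictly decreasing in $|x|$. So there are absolute constants $k_1$ and $k_2>0$ for which $F=f\circ e$ has the stated properties. Choose $\Delta_0$ small enough to ensure
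$$\sigma_ie_i\ge e(1)/2,\qquad|f(e_i)-F(a_i)|\le\tfrac14 .$$
We shall prove (i) with $a_i'=f(e_i)$. Linear units carry the numbers $e_i$ through layers 2 and 3.

*Layer 2: reading.* Compute $\tilde\sigma_i=\tanh(Ke_i)$. Then $|\tilde\sigma_i-\sigma_i|\le2\exp(-Ke(1))\le1/(12D)$.

*Layer 3: parities.* For fixed $\boldsymbol\alpha$, the index $z_m$ in (9) is linear in the bits of the list. So the Walsh–Hadamard transform of $\Psi(\mathbf y')$ in the variable $z$ has entries
$$|\Omega|^{-1/2}\chi_\omega,\qquad\chi_\omega=\prod_{i\in I_\omega}\sigma_i\qquad(\omega\in\Omega),$$
for sets $I_\omega$ which do not depend on $\mathbf y'$. If $k$ of the factors are negative, then
$$\chi_\omega=\sum_{j=0}^{2D}(-1)^j\operatorname{sign}(2k-2j+1),\qquad2k-2j+1=\sum_{i\in I_\omega}(\sigma_0-\sigma_i)-(2j-1)\sigma_0 .$$
Replacing $\sigma$ by $\tilde\sigma$ changes each of these odd integers by at most $\frac12$. Layer 3 applies $\tanh(K\,\cdot)$ to the resulting numbers in place of sign. The alternating sums $\tilde\chi_\omega$ of its outputs satisfy
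$$|\tilde\chi_\omega-\chi_\omega|\le2(2D+1)\exp(-K).$$

*Layer 4: writing.* Compute $\tanh(\tilde\chi_\omega\pm e_i)$, and carry $\tilde\chi_\omega$ in a linear unit. Form
$$|\Omega|^{-1/2}\Big(k_1\tilde\chi_\omega-k_2\big(\tanh(\tilde\chi_\omega+e_i)+\tanh(\tilde\chi_\omega-e_i)\big)\Big)$$
and invert the Walsh–Hadamard transform. With $\chi_\omega=\pm1$ in place of $\tilde\chi_\omega$, the displayed number is exactly $|\Omega|^{-1/2}\chi_\omega f(e_i)$. So the output is within $CD^{3/2}\exp(-K)\le\delta$ of $\Psi(\mathbf y')\otimes a'$. This proves (i).

*Scales and gain.* Multiply the arguments and outputs of the units indexed by $\Omega'$ by $|\Omega'|^{-1/2}$, and those of the units indexed by $\Omega$ by $|\Omega|^{-1/2}$. This sets their scales and leaves the computed function unchanged.

The first linear map now has norm $\sqrt2$, and taking the means $e_i$ has norm $1$. Every other linear map is built from boundedly many pieces of three kinds:

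- a matrix with $O(D)$ rows and columns and entries $O(DK)$, or a direct sum of such matrices over $\omega$;
- a column of $|\Omega|$ such matrices, multiplied by $|\Omega|^{-1/2}$;
- an orthogonal transform.

Each piece has norm at most $(DK)^C$. So $G$ can be chosen to bound both the whole gain and the gain of the part which follows the means $e_i$. The bounds on the number of units and on the scales are immediate.

*Proof of (ii).* In the unscaled variables, all units of layer 1 apply the same function $\tau(x)=\varkappa\,\tau_b(x/\varkappa)$, where $\varkappa=\lambda'/\lambda\ge1$. By (5), $|\tau(x)-\tau'(0)x|\le x^2/2$. Since $\mathcal Ev_i$ has mean zero, the linear term cancels in the mean, and $|e_i|\le\|v_i\|^2$. Thus the vector $(e_i)$ has norm at most $\|v\|^2$. The rest of the circuit fixes $0$ and is $G$-Lipschitz. ■
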